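# On the Convergence of the SGLD Estimator of the Local Learning Coefficient

Claude

*Autonomous unpublished manuscript*

## Abstract

The local learning coefficient (LLC) of a neural network is routinely estimated by averaging the loss along a run of stochastic gradient Langevin dynamics (SGLD). The existing justification assumes exact posterior samples, and explaining why a finite run works on a degenerate loss has been posed as an open problem. We resolve this problem for SGLD with small step sizes, in the limit of large inverse temperature $\beta$. For every real-analytic loss, the estimator measures the entropy of its own occupation measure, whether or not the chain has mixed. In particular, it never underestimates the LLC asymptotically. At every minimizer of every deep linear network, it is consistent after $\beta^{4+\varepsilon}$ iterations, with an exponent independent of depth and width. No such guarantee holds for general losses: in dimension $d$, the worst-case running time is $\beta^{\Theta(d)}$, already for a least-squares loss of degree ten.

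## 1 Introduction

In singular learning theory, the complexity of a model at a minimizer $w^*\in\mathbb R^d$ is measured by a volume exponent. Let $K\ge0$ be the excess population loss and $\Omega$ a small ball around $w^*$. The *local learning coefficient* $\lambda$ is defined by [1, 3]
$$\operatorname{Vol}\{w\in\Omega:K(w)\le s\}=s^{\lambda+o(1)},\qquad s\to0 .$$
It is estimated by simulating a localized Langevin diffusion and averaging the loss:
$$dw_t=-\nabla U(w_t)\,dt+\sqrt2\,dB_t,\qquad U=H+\tfrac\gamma2|w-w^*|^2,\qquad \hat\lambda_T=\frac1T\int_0^TH(w_t)\,dt. \tag{1}$$
Here $H=\beta(L_n-L_n(w^*))$ is the scaled empirical loss on $n$ samples, typically with $\beta=n/\log n$. In practice (1) is discretized by SGLD [3, 4].

Watanabe's analysis of tempered posteriors [2] shows that the *equilibrium* mean of $H$ approaches $\lambda$. It does not say how long (1) must run. The usual tool for time averages is the Poisson equation, developed in [6] and applied to stochastic gradients in [7, 8]. Those results assume bounds on its solution, and do not track their dependence on $\beta$. General nonconvex bounds are exponential in $\beta$ [9]. Hitchcock and Hoogland [5] point out that the assumptions of existing guarantees fail even for deep linear networks (DLNs). Since SGLD nevertheless recovers the LLC of DLNs in experiments [3, 5], they pose the explanation of this behavior as an open problem.

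Recently, Larsson [10] studied low-temperature Langevin dynamics along the zero set of an analytic potential, and found a drift toward more singular strata. Wang and Zhu studied transitions between singular wells, and annealing with relaxation inside wells [11, 12]. The learning coefficients of DLNs are computed in [13, 14, 5]. To our knowledge, no previous result determines the output of the estimator before mixing, or proves its consistency at all minimizers of DLNs in a time whose exponent is independent of the architecture.

In this paper we give such a theory. Our contributions are: *i)* For every analytic loss and every $T\ge1$, the mean of $\hat\lambda_T$ equals the negative entropy of the occupation measure divided by $\log\beta$, up to $o(1)$. *ii)* Time $\beta^d$ always suffices for consistency, and there are polynomial losses for which time $\beta^{\Omega(d)}$ is necessary. *iii)* At every minimizer of every DLN, time $\beta^\varepsilon$ suffices for any $\varepsilon>0$. The guarantees and the lower bound carry over to SGLD with small step sizes.

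## 2 Preliminaries & Occupation Measures

All limits are taken as $\beta\to\infty$ with $K$ and $d$ fixed, and constants may depend on both. We write
$$b=\log\beta,\qquad S=\beta K,\qquad D=\tfrac\gamma2|w-w^*|^2 .$$
The diffusion has generator $\mathcal L=\Delta-\nabla U\cdot\nabla$ and invariant density $\pi=e^{-U}/Z$.

**Assumption 1.** The function $K:\mathbb R^d\to[0,\infty)$ is smooth and $K(w^*)=0$. Near $w^*$ it is analytic and not identically zero. The function $H$ is smooth, and $|H-S|\le o(1)(1+S)$ uniformly. Finally, $\gamma/b\to\infty$ and $\gamma=\beta^{o(1)}$.

The choice $H=S$ is allowed. For empirical losses, the standard form of the log-likelihood ratio [1] gives $|H-S|=O_P(\sqrt{\beta S/n})$ uniformly near $w^*$, under the usual conditions of singular learning theory. This suffices when $\beta=o(n)$, and our statements are then conditional on the data. Both $K$ and $H$ may be cut off outside $\Omega$, since the algorithm does not leave $\Omega$ (Appendix F). The condition on $\gamma$, met by $\gamma=b^2$, prevents distant minimizers from dominating $\pi$.

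We always start (1) from a *standard start*: a law supported in $\{|w-w^*|\le1/\beta\}$ with density at most $\beta^{O(1)}$. One step of the algorithm from $w^*$ produces such a law, up to $o(1)$ in total variation.

We use resolution of singularities in the following form [1]. There are finitely many analytic maps $\varphi:[-1,1]^d\to\mathbb R^d$, each injective off a null set and with $\varphi(0)=w^*$, such that
$$K\circ\varphi=a_1|y^{k}|,\qquad|\varphi-w^*|^2=a_2|y^{n}|,\qquad|\det\nabla\varphi|=a_3|y^{q-\mathbf 1}|. \tag{2}$$
Here the $a_i$ are positive analytic functions, and $k,n,q$ are multi-indices with $q_j\ge1$. There are cutoffs $\chi_\varphi\in C_c^\infty((-1,1)^d)$ such that
$$\int f\,dw=\sum_\varphi\int\chi_\varphi^2\,(f\circ\varphi)\,|\det\nabla\varphi|\,dy$$
for every $f\ge0$ supported in $\Omega$. Moreover, $\lambda$ is the minimum of $q_j/k_j$ over all charts and indices.

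In a chart attaining this minimum, take the box with $|y_j|\le c\beta^{-1/k_j}$ and $|y_i|\le c\gamma^{-1/2}$ for $i\ne j$. It gives
$$\operatorname{Vol}\{S\le1,\ D\le1\}\ge\beta^{-\lambda-o(1)},\qquad\text{hence}\qquad Z\ge\beta^{-\lambda-o(1)}. \tag{3}$$

**Definition 1.** Write a probability density as $\rho=g^2e^{-U}$ with $g\ge0$, and set
$$\mathcal I(\rho)=\int|\nabla g|^2e^{-U}dw,\qquad\alpha(w)=\frac{\log\rho(w)}{b}.$$
A sequence of densities is *regular* if $g^2\le\beta^{O(1)}$ and $\mathcal I(\rho)\le\beta^{o(1)}$.

The quantity $\mathcal I$ is one quarter of the relative Fisher information. Time averaging is known to make it small [15]. We need a version that survives conditioning on an event.

**Lemma 1.** *Let $\mathbb Q$ be a law on paths over $[0,T]$ whose density with respect to the stationary diffusion is at most $\beta^A$. Let $\rho$ be the time average of its marginals. Then $\rho\le\beta^A\pi$ and $\mathcal I(\rho)\le Ab/T$.*

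A standard start is bounded by $\beta^{O(1)}\pi$, because $U=o(1)$ on its support and $Z=O(1)$. Hence for $T\ge1$ the occupation density $\rho_T=T^{-1}\int_0^T\operatorname{Law}(w_t)\,dt$ is regular. It remains regular after conditioning the path on any event whose probability is bounded below.

## 3 Convergence Analysis

This section determines the bias of $\hat\lambda_T$ for general losses, and then the time needed for it to vanish. Proofs are given in the appendices.

### 3.1 Finite-time bias

The Poisson-equation method [6, 7, 8] writes $H-\pi(H)=\operatorname{div}V-V\cdot\nabla U$ with $V=\nabla\psi$, and uses the fact that the right side has a small time average. A bottleneck can make this $V$ very large. We instead solve the equation approximately in the charts (2), with the constant $\pi(H)$ replaced by a slowly varying function. The resulting field is explicit and small, and the slowly varying function turns out to be $\alpha$.

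**Proposition 2.** *Under Assumption 1, every regular sequence $\rho$ has the following properties.*

1. *$S$ is tight under $\rho$, and $\rho(S+D>Mb)\to0$ for some constant $M$.*
2. *$\alpha$ is uniformly integrable, $\alpha\ge\lambda-o_P(1)$, and $\mathbb E_\rho H=\mathbb E_\rho\alpha+o(1)$.*
3. *If $\mathcal I(\rho)=O(1)$, then $D$ is tight under $\rho$.*

Let $\operatorname{Ent}(\rho)=-\int\rho\log\rho$ denote differential entropy.

**Theorem 3.** *Under Assumption 1, for any $T=T_\beta\ge1$,*
$$\mathbb E\hat\lambda_T=-\frac{\operatorname{Ent}(\rho_T)}{\log\beta}+o(1),\qquad\mathbb E(\lambda-\hat\lambda_T)_+\to0 .$$
*Consequently, $\mathbb E|\hat\lambda_T-\lambda|\to0$ if and only if $\operatorname{Ent}(\rho_T)=-(\lambda+o(1))\log\beta$.*

Consistency therefore does not require mixing. The chain only has to spread over a $\beta^{-o(1)}$ fraction of the low-loss volume.

### 3.2 Worst-case running time

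Near $w^*$, an analytic loss has no critical value other than zero. The chain can still be held back by narrow passages in the zero set.

**Theorem 4.** *(a) Under Assumption 1, if $T\ge\beta^d$, then $\mathbb E|\hat\lambda_T-\lambda|\to0$.*

*(b) Let $m\ge2$, $w=(u,v)\in\mathbb R^{d-m}\times\mathbb R^m$, $w^*=0$, and*
$$K(u,v)=|v|^2\big(|u|^2-|v|^4\big)^2,\qquad H=\beta K,$$
*with any $\gamma$ allowed by Assumption 1. Then $\lambda\le1/2$. However, if $1\le T\le\beta^a$ for a fixed $a<(d-3m-12)/48$, then $\hat\lambda_T\ge m/2-o_P(1)$.*

The loss in (b) is the squared error of the model $x\mapsto(|u|^2-|v|^4)\langle v,x\rangle$, with isotropic inputs and a zero teacher. Taking $m=\lfloor d/4\rfloor$, the estimate is too large by a factor of order $d$ for a time $\beta^{\Omega(d)}$.

### 3.3 Deep linear networks

A DLN has parameters $w=(W_1,\dots,W_L)$ with $W_l\in\mathbb R^{d_l\times d_{l-1}}$, and loss
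$$K(w)=\tfrac12\big\|(W_L\cdots W_1-P^*)\Sigma^{1/2}\big\|_F^2,\qquad\Sigma\succ0. \tag{4}$$
Its zero set generally has many components of different dimensions [14]. Our main result shows that none of them biases the estimator for long.

**Theorem 5.** *Let $K$ be given by (4), with any depth and widths, and let $w^*$ be any zero of $K$. Under Assumption 1, for every fixed $\varepsilon>0$ and all $T\ge\beta^\varepsilon$,*
$$\mathbb E|\hat\lambda_T-\lambda|\to0 .$$

The proof transports any low-loss region to a region of maximal volume, without passing through a narrower one. It first moves the region into a tube around one rank stratum. It then moves between neighboring strata, each time lowering a separable convex function of the rank increments.

## 4 The Discrete Algorithm

SGLD starts at $w_0=w^*$ and iterates
$$w_{k+1}=w_k-h\big(\nabla U(w_k)+\zeta_k\big)+\sqrt{2h}\,\mathcal N(0,I),\qquad\hat\lambda^{\rm SGLD}=\frac1N\sum_{k=1}^NH(w_k),$$
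where $\zeta_k$ is the gradient error of an independent minibatch.

**Assumption 2.** On $\Omega$, the quantities $|\nabla H|$, $\|\nabla^2H\|$ and $|\zeta_k|$ are at most $\beta^{1+o(1)}$, and $\zeta_k$ has conditional mean zero.

With $\beta=n/\log n$, this holds even for batch size one, provided the first two derivatives of the per-sample losses are polylogarithmic in $n$ on $\Omega$. No global Lipschitz condition is imposed.

**Theorem 6.** *Under Assumptions 1 and 2, suppose that $h\ge\beta^{-O(1)}$, $T=Nh\ge1$, and $Nh^2\le\beta^{-4-\delta}$ for some fixed $\delta>0$. Then SGLD can be coupled with (1), run from a standard start, so that $\hat\lambda^{\rm SGLD}-\hat\lambda_T\to0$ in probability. With exact gradients, $Nh^2\le\beta^{-2-\delta}$ suffices.*

Combining this with Theorems 3–5 gives the following.

**Corollary 7.** *In the setting of Theorem 6, $\hat\lambda^{\rm SGLD}\ge\lambda-o_P(1)$. It converges to $\lambda$ in probability:*

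- *at every zero of every DLN loss, with $h=\beta^{-4-2\varepsilon}$ and $N=\lceil\beta^{4+3\varepsilon}\rceil$;*
- *for every analytic loss, with $h=\beta^{-d-5}$ and $N=\lceil\beta^{2d+5}\rceil$.*

*For the loss and exponent $a$ in Theorem 4(b), it is inconsistent whenever $Nh\le\beta^a$.*

## 5 Conclusion

We have shown that the Langevin estimator of the LLC measures the entropy of the region it explores. For deep linear networks, this entropy reaches its maximal order in diffusion time $\beta^\varepsilon$. For general analytic losses, the required exponent grows linearly with the dimension. The results are asymptotic for a fixed model, and they require small steps and slowly growing localization. Bounds with explicit dependence on width, and guarantees for large steps or preconditioned samplers, remain open.

## A The Proof of Lemma 1

For bounded $F$, the Feynman–Kac formula gives [16]
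$$\mathbb E_\pi\exp\int_0^TF(w_t)\,dt\le\exp\Big(T\sup_{\pi(f^2)=1}\int(Ff^2-|\nabla f|^2)\,d\pi\Big).$$
Take $F=\operatorname{div}V-V\cdot\nabla U-|V|^2$ for a smooth, compactly supported field $V$. After integration by parts, the integral on the right is $-\int|\nabla f+fV|^2d\pi\le0$. Thus $\mathbb E_{\mathbb Q}\exp\int_0^TF\,dt\le\beta^A$, and Jensen's inequality gives $\int F\,d\rho\le Ab/T$.

The supremum of $\int F\,d\rho$ over $V$ is the dual formula for $\mathcal I(\rho)$. Its finiteness also gives $g\in H^1_{\rm loc}$. Finally, each marginal of $\mathbb Q$ is at most $\beta^A\pi$. ∎

## B The Proof of Proposition 2

**Lifting.** Let $g^2\le\beta^A$. Since $\gamma/b\to\infty$, the complement of $\Omega$ contributes $o(1)$ to $\mathbb E_\rho(1+S)$. Split each chart in (2) into orthants and put $|y_j|=e^{-x_j}$. Over $\Omega$, the density $\rho$ lifts to
$$d\tilde\rho=\chi^2a_3\,g^2e^{-H-D-q\cdot x}dx$$
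on finitely many copies of $(0,\infty)^d$. All integrals below are summed over these copies.

Set $G=S+D+q\cdot x$, $\Lambda=q\cdot x/b$ and $M=4A+4$. Then
$$\int_{G\ge Mb}(1+S)\,g^2e^{-H-D-q\cdot x}dx\le C\beta^A\int_{G\ge Mb}e^{-G/2}dx\le C/\beta. \tag{5}$$
This proves the second claim of part 1.

Let $\xi$ be a smooth cutoff, equal to $1$ on $[0,M]$ and to $0$ beyond $2M$. Define
$$u=\chi\sqrt{a_3}\,\xi(G/b)\,g,\qquad d\mu=u^2e^{-G}dx .$$
The function $u$ has compact support. On this support $|H-S|=o(b)$, so $\mu$ has mass at most $\beta^{o(1)}$. By (2),
$$\partial_jS=-\big(k_j+O(e^{-x_j})\big)S,\qquad\partial_jD=-\big(n_j+O(e^{-x_j})\big)D. \tag{6}$$
In particular, $\nabla[\xi(G/b)]$ is bounded and supported in the region of (5). Differentiating any other factor of $u$ with respect to $x_j$ produces a factor $e^{-x_j}$. Hence, for fixed $\delta\in[0,1/4]$,
$$\int_{x_j\ge\delta b}|\partial_ju|^2e^{-H-D-q\cdot x}dx\le C\big(1+\mathcal I(\rho)\big)\beta^{-2\delta}. \tag{7}$$

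**The approximate Poisson equation.** For a Lipschitz field $V$ and $\theta\ge0$, integration by parts gives
$$\int\big(\operatorname{div}V-V\cdot\nabla G+\theta\,V\cdot\nabla S\big)e^{\theta S}d\mu=-2\int u\,V\cdot\nabla u\;e^{\theta S-G}dx. \tag{8}$$
Fix a small $\delta>0$. Choose $V_j=(x_j-\delta b)_+/b$ and $\theta\le\delta/(4M)$. On the support of $u$, the field $V$ is bounded and $e^{\theta S}\le\beta^{\delta/2}$. By (7) and Cauchy–Schwarz, the right side of (8) is at most $\beta^{-\delta/2+o(1)}$ in absolute value.

On the same support, $\operatorname{div}V=O(1/b)$ and $q\cdot V=\Lambda+O(\delta)$. Also $k\cdot V=1-b^{-1}\log S+O(\delta)$ and $S\le2Mb$, so (6) gives
$$-V\cdot\nabla S=S+O(\delta)(1+S).$$
Finally $V\cdot\nabla D=o(1)$, because $n\cdot V\ne0$ forces $D\le C\gamma\beta^{-\delta}$. Therefore
$$\int\big[(1-\theta)S-\Lambda+O(\delta)(1+S)\big]e^{\theta S}d\mu=o(1). \tag{9}$$

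First take $\theta=\delta/(4M)$. Since $\Lambda\le2M$, (9) gives $\int Se^{\theta S}d\mu\le C\int e^{\theta S}d\mu+o(1)$. The part of the right side with $S>2C$ is absorbed by the left side. The remaining part is bounded, because $\mu\le2\tilde\rho$ there. Thus $\int e^{\theta S}d\mu=O(1)$.

Together with (5) and $|H-S|\le o(1)(1+S)$, this yields $\int(1+S)\,d|\mu-\tilde\rho|\to0$. So $S$ is tight, and $\mathbb E_\rho H=\int S\,d\mu+o(1)$. Now take $\theta=0$ in (9), and let $\delta\downarrow0$ after $\beta\to\infty$. We obtain
$$\mathbb E_\rho H=\int\Lambda\,d\mu+o(1).$$

**Identifying $\Lambda$.** Let $v=ue^{-G/2}$, so that $\mu$ has density $v^2$. Its support has volume $O(b^d)$, so $\mu(v^2\le\beta^{-s})\to0$ for every $s>0$. By (6) and (7) with $\delta=0$, we have $\|v\|_{H^1}\le\beta^{o(1)}$. Sobolev's inequality gives $\int v^p\le\beta^{o(1)}$ for some $p>2$, so also $\mu(v^2\ge\beta^s)\to0$.

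Thus $\log v^2=o_P(b)$. Since $\tilde\rho(\chi^2\le1/b)=O(1/b)$, expanding $\log v^2$ shows that $\alpha-\Lambda\to0$ in probability.

We have $\alpha\le A+o(1)$, and
$$\rho(\alpha<-s)\le\beta^{-s/2}\int\sqrt\rho\le C\beta^{(A-s)/2}.$$
Hence $\alpha$ is uniformly integrable and $\mathbb E_\rho\alpha=\int\Lambda\,d\mu+o(1)$. Since $q_j\ge\lambda k_j$, we also have $\Lambda\ge\lambda\,k\cdot x/b\ge\lambda-o(1)$ on the support of $u$. This proves part 2.

**Tightness of $D$.** Fix a nonnegative smooth cutoff $\xi_0$ with compact support. Use (8) with $\theta=0$ and
$$V_j=\xi_0(S)\min\{1,(x_j-x_*)_+\},$$
where $x_*$ is a large constant. On the support of $u$ we have $|w-w^*|\to0$, so some $j$ with $n_j\ge1$ has $x_j\ge x_*+1$. By (6), $-V\cdot\nabla D\ge\xi_0(S)D/2$.

All other terms on the left of (8) are bounded. If $\mathcal I(\rho)=O(1)$, the right side is bounded by (7), since $H-S$ is bounded where $\xi_0(S)\ne0$. Hence $\int\xi_0(S)D\,d\mu=O(1)$ for every such $\xi_0$. As $S$ is tight, so is $D$. ∎

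## C The Proof of Theorem 3

We have $\mathbb E\hat\lambda_T=\mathbb E_{\rho_T}H$ and $\mathbb E_{\rho_T}\alpha=-\operatorname{Ent}(\rho_T)/b$. Proposition 2 gives the first identity.

Suppose that, for some $s>0$, the event $\{\hat\lambda_T<\lambda-s\}$ has probability bounded below along a subsequence. Its conditional occupation density $\rho$ is regular and satisfies $\mathbb E_\rho H\le\lambda-s$. This contradicts Proposition 2. Since $H\ge-o(1)$, it follows that $\mathbb E(\lambda-\hat\lambda_T)_+\to0$.

The last assertion follows from $|x|=x+2(-x)_+$. ∎

## D The Proof of Theorem 4

**Part (a).** Write $\rho_T=g^2e^{-U}$. Both $\rho_T$ and $\pi$ are regular, so both give mass $1-o(1)$ to $\mathcal G=\{S+D\le Mb\}$ for large $M$.

From $w\in\mathcal G$, follow the gradient flow of $K$. By Łojasiewicz's length estimate [17], it converges to a zero $w'$, along a path of length at most $CK(w)^\vartheta\le\beta^{-c}$ for some $\vartheta,c>0$. By local conic structure [18], the zero set meets every small closed ball around $w^*$ in a path-connected set. We can therefore continue from $w'$ to $w^*$ within the zero set, staying at distance at most $|w'-w^*|$ from $w^*$.

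The function $\sqrt K$ is locally Lipschitz, because $K$ is smooth and nonnegative. Hence $U\le U(w)+o(b)$ within distance $O(\beta^{-1/2})$ of this path. Likewise $U=U(w)+o(b)$ within that distance of $w$.

Tile $\Omega$ by $J=O(\beta^{d/2})$ cubes of side $\beta^{-1/2}$. Let $\bar g$ be the average of $g$ on a cube containing $w^*$. Each cube $Q$ meeting $\mathcal G$ is joined to that cube by a chain of at most $J$ distinct adjacent cubes along the path. The Poincaré inequality on adjacent pairs and Cauchy–Schwarz give
$$\int_Q(g-\bar g)^2e^{-U}\le J\beta^{-1+o(1)}\mathcal I(\rho_T).$$
Summing over $Q$ and using Lemma 1,
$$\int_{\mathcal G}(g-\bar g)^2e^{-U}\le\beta^{d-1+o(1)}/T\to0 .$$
Thus $\bar g^2Z\to1$ and $\rho_T(g>2\bar g)\to0$. By (3), $\alpha\le\lambda+o_P(1)$. Proposition 2 and Theorem 3 complete the proof.

**Part (b).** Every ball around the origin contains a smooth piece of the hypersurface $|u|^2=|v|^4$. Near that piece, $K$ is at most a constant times the squared distance to it. Hence $\lambda\le1/2$.

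On the ball of radius $\beta^{-1/6}$ we have $U=O(1)$ and $|\nabla U|=O(\beta^{1/6})$. Put $t_0=\beta^{-1/3}/b$. By Girsanov's theorem, the diffusion can be coupled to agree with Brownian motion, and to stay in this ball until $t_0$, outside an event of probability $o(1)$. After discarding that event, its density at time $t_0$ is at most $\beta^{d/6+o(1)}e^{-U}$. This bound persists by invariance.

Let $\psi=\psi_0(\beta^{1/8}v)$, where $\psi_0\ge0$ is smooth, vanishes on the ball of radius $1/2$, and equals $1$ outside the unit ball. Substitute $u=\beta^{-3/16}\tilde u$ and $v=\beta^{-1/8}\tilde v$. On the support of $\nabla\psi$,
$$S=|\tilde v|^2\big(|\tilde u|^2-\beta^{-1/8}|\tilde v|^4\big)^2,\qquad|\mathcal L\psi|\le C\beta^{1/4}(1+|\tilde u|^4).$$
Therefore $\int|\mathcal L\psi|e^{-U}\le C\beta^{1/4-3(d-m)/16-m/8}$. Itô's formula, stopped when $|v|$ reaches $\beta^{-1/8}$, gives
$$\mathbb P\Big(\sup_{t\le T}|v_t|\ge\beta^{-1/8}\Big)\le o(1)+T\beta^{-(d-3m-12)/48+o(1)}\to0 .$$

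Next consider $\mathcal R=\{|v|\le\beta^{-1/8},\ S\le Mb,\ |w|\le1\}$. Its part with $|u|^2\ge2|v|^4$ has volume at most $C(b/\beta)^{m/2}\int_{|u|\le1}|u|^{-2m}du$. The rest has volume at most $C\beta^{-(d-m)/4}$. Since $d>3m$, we get $\operatorname{Vol}\mathcal R\le\beta^{-m/2+o(1)}$.

A regular density supported in $\{|v|\le\beta^{-1/8}\}$ concentrates on $\mathcal R$ for large $M$. It therefore has $\alpha\ge m/2-o_P(1)$, and hence $\mathbb E_\rho H\ge m/2-o(1)$. Conditioning as in Appendix C, now also on $\sup_{t\le T}|v_t|<\beta^{-1/8}$, proves the claim. ∎

## E The Proof of Theorem 5

### E.1 Coordinates

By Gabriel's theorem [14, Theorem 2.5], $w^*$ has the following form in suitable bases. There is a finite list of *intervals* $a=[s_a,e_a]\subseteq\{0,\dots,L\}$, with repetitions allowed. Layer $l$ has one basis vector for each interval containing $l$. The weights send the vector of $a$ to the vector of $a$ in the next layer, or to zero if $a$ ends. Fixed changes of coordinates alter losses, distances and volumes near $w^*$ only by bounded factors.

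Let $r_*$ be the number of copies of $[0,L]$, and put $m_l=d_l-r_*$. Then $W_l^*=\operatorname{diag}(I,M_l)$ with $M_L\cdots M_1=0$. We split off the regular part of the loss, as in [13]. Near $w^*$ write
$$W_l=G_l\operatorname{diag}(A_l,W_l')\,G_{l-1}^{-1},\qquad G_l=\begin{pmatrix}I&B_l\\C_l&I\end{pmatrix},\qquad C_0=0,\quad B_L=0 .$$
These are local coordinates. The dimensions agree, $C_l$ is determined smoothly by the span of the first $r_*$ columns of $W_l\cdots W_1$, and $B_l$ by the kernel of the first $r_*$ rows of $W_L\cdots W_{l+1}$.

Replace $A_L$ by $A_L\cdots A_1$ as a coordinate, and set $y=(A_L\cdots A_1-I,B_0,C_L)\in\mathbb R^p$. Multiplying out gives $K\asymp|y|^2+\|W_L'\cdots W_1'\|^2$. From now on we drop the primes and the intervals $[0,L]$, and write $P_l=W_l\cdots W_1$ with $P_0=I$.

Let $J_l$ be the matrix whose row $a$ is row $a$ of $W_{e_a}\cdots W_{l+1}$, or the unit row if $e_a=l$. At $W=M$ we have $J_l=I$. Put $X_l=J_lW_lJ_{l-1}^{-1}$. Its rows with $s_a<l$ agree with those of $M_l$. Its rows with $s_a=l$ are free, and vanish at $M$. Conversely, these free rows and the nonconstant rows of the $J_l$ can be chosen arbitrarily near their values at $M$, and they determine $W$.

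We obtain coordinates $\xi=(y,z,X)\in\mathbb R^d$ centered at $w^*$. Here $X$ is identified with its free entries, and $z$ collects all remaining variables. In these coordinates,
$$K\asymp K_0(\xi):=|y|^2+\|X_L\cdots X_1\|^2 .$$
We regard $K_0$ as a polynomial on all of $\mathbb R^d$.

Rescaling the basis vectors of each interval by a nonzero number acts on $X$ by conjugation. This action preserves the form of $X$ and the ranks of all $P_l$. *Sign changes* are also isometries that preserve $K_0$. For $0<\tau\le1$, let $\Theta_\tau$ multiply $(y,z)$ by $\tau$, and entry $(a,a')$ of each $X_l$ by $\tau^{s_a-s_{a'}}$. Free entries have $s_a>s_{a'}$, and output intervals have $s_a\ge1$. Therefore
$$|\Theta_\tau\xi|\le\tau|\xi|,\qquad K_0(\Theta_\tau\xi)\le\tau^2K_0(\xi). \tag{10}$$

### E.2 Rank strata

A *rank sequence* is a sequence of integers $m_0=r_0\ge\dots\ge r_L=0$ with $r_l\le m_l$. Its stratum is
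$$\mathcal S_r=\{\xi:\ y=0,\ \operatorname{rank}P_l(X)=r_l\text{ for all }l\}.$$
Imposing the rank conditions one layer at a time shows that $\mathcal S_r$ is either empty or a smooth semialgebraic manifold of codimension
$$2\lambda_r:=p+c(r),\qquad c(r)=\sum_{l=1}^L(r_{l-1}-r_l)(m_l-r_l).$$

A *family of type $r$* consists of subspaces $E_l\subseteq\mathbb R^{m_l}$ of dimensions $r_l$, with $M_lE_{l-1}\subseteq E_l$. If such a family exists, then
$$r_k-r_l\le\kappa_{kl}:=\dim\ker(M_l\cdots M_{k+1})\qquad\text{for all }k<l. \tag{11}$$
Call $r$ *admissible* if (11) holds. Call two sequences *neighbors* if their difference is, up to sign, the indicator of a set of consecutive layers.

Order the intervals by increasing $e_a$, breaking ties once and for all. The *greedy family* starts with $E_0=\mathbb R^{m_0}$. At layer $l$ it keeps the surviving basis vectors of $E_{l-1}$, and adds the first remaining ones until the dimension is $r_l$.

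**Lemma 8.** *Let $r$ be admissible.*

1. *The greedy family of type $r$ is well defined.*
2. *If $r'\le r$ is an admissible neighbor, there are families $E'\subseteq E$ of types $r'$ and $r$.*
3. *If $c(r)$ is not minimal among admissible sequences, some admissible neighbor has smaller $c$.*

*Proof.* (1) We must show that at most $r_l$ vectors survive into layer $l$. Let $k<l$ be the last layer at which an interval with $e_a\ge l$ was added, or $k=0$ if there is none. Then $E_k$ contains all $\kappa_{kl}$ intervals of layer $k$ that end before $l$. The number of survivors is therefore $r_k-\kappa_{kl}\le r_l$.

(2) Suppose $r-r'$ is the indicator of $[i,j]$. The two greedy families agree before layer $i$. On $[i,j]$, induction shows that $E_l$ consists of $E_l'$ and one more basis vector. Indeed, $E$ has at most one extra survivor, so it adds at least as many vectors as $E'$. After layer $j$, redefine $E_l'=E_l$.

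(3) This is the greedy optimality argument for polymatroids [20]. Put $\delta_l=r_{l-1}-r_l$, so that $\sum_l\delta_l=m_0$. Then
$$c(r)=\sum_{l}\sum_{j=1}^{\delta_l}(m_l+j)+\text{const}.$$
Interpret $m_l+j$ as the price of the $j$th unit at layer $l$.

Condition (11) bounds the sum of $\delta$ over $(k,l]$. Call that set *tight* if equality holds. Frobenius' rank inequality gives $\kappa_{kl}+\kappa_{k'l'}\ge\kappa_{kl'}+\kappa_{k'l}$ for $k\le k'<l\le l'$. Hence intersecting tight sets have tight union and intersection. Since $(0,L]$ is tight, each $i$ lies in a smallest tight set $I(i)$. Moving one unit from any $j\in I(i)\setminus\{i\}$ with $\delta_j>0$ to $i$ gives an admissible neighbor.

Suppose no such move lowers $c$. For a threshold $\theta$, let $I_\theta$ be the union of the sets $I(i)$ with $m_i+\delta_i+1\le\theta$. It is a disjoint union of tight sets, and every unit bought in it has price at most $\theta$. Outside it, every unit of price at most $\theta$ has been bought. So for every $\theta$, the sequence $r$ buys the largest possible number of units of price at most $\theta$. It therefore minimizes $c$. ∎

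A real stratum can be disconnected. The next lemma shows that its components are interchangeable.

**Lemma 9.** *If $\mathcal S_r\ne\emptyset$, then $r$ is admissible, and sign changes act transitively on the connected components of $\mathcal S_r$.*

*Proof.* For a component $\mathcal C$, let $\mathcal F(\mathcal C)$ be the set of limits of $(\operatorname{im}P_l)_l$ as $\xi\to0$ within $\mathcal C$. It is nonempty, because $\Theta_\tau$ preserves $\mathcal C$. Its elements are families of type $r$, so $r$ is admissible. It is also compact and invariant under positive rescalings. Taking a limit under a rescaling with distinct weights shows that it contains a *coordinate family*, that is, one spanned by basis vectors.

We describe the stratum near a family $E$. Consider pairs $(W,\tilde E)$ near $(M,E)$ with $W_l\tilde E_{l-1}\subseteq\tilde E_l$, and identify $\tilde E_l$ with $E_l$ by orthogonal projection. These pairs form a manifold. Its coordinates are $\tilde E$, the restricted maps $W_l:\tilde E_{l-1}\to\tilde E_l$, and the remaining blocks of $W$. We have $\tilde E_l=\operatorname{im}P_l$ for all $l$ exactly when all restricted maps are onto.

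By taking a Schur complement, the surjective matrices in a suitable small neighborhood of a given $r_l\times r_{l-1}$ matrix form a connected set, unless that matrix is square and singular. In that case there are two pieces, distinguished by the sign of the determinant. Thus the local pieces of the stratum at $(M,E)$ are indexed by one sign for each layer where $M_l:E_{l-1}\to E_l$ is square and singular. If $E\in\mathcal F(\mathcal C)$, then $\mathcal C$ contains one of these pieces.

Suppose a coordinate family $E\in\mathcal F(\mathcal C)$ first violates the greedy rule at layer $l$. Then some $a$ is newly added there, while an earlier interval $a'$ of that layer is omitted. Apply $a\mapsto a+sa'$ on layers $l,\dots,e_{a'}$. Since $e_{a'}\le e_a$, this commutes with $M$ from layer $l$ onward. It produces a family $E(s)$ whose restricted maps have the same ranks as those of $E$.

For small $s>0$, the pair $(M,E(s))$ therefore lies in the closure of every local piece, so $E(s)\in\mathcal F(\mathcal C)$. By rescaling and compactness, $\lim_{s\to\infty}E(s)$ lies in $\mathcal F(\mathcal C)$ too. This limit is a coordinate family that agrees with $E$ before layer $l$, and has $a'$ in place of $a$ at layer $l$. The procedure decreases the family lexicographically, so it ends at the greedy family $E^{\rm gr}$.

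Hence every component contains a local piece at $(M,E^{\rm gr})$. At each layer $l$ that carries a sign, some interval $a$ is newly added. Changing the sign of $a$ reverses the determinant at $l$, and changes no determinant at an earlier layer. Sign changes thus act transitively on the local pieces, and so on the components. ∎

### E.3 Tubes

Fix $\eta>0$, and define
$$\mathcal K=\{|\xi|<\beta^{\eta/2},\ K_0<\beta^{-1+\eta}\},\qquad\mathcal E(F)=\int_{\mathcal K}|\nabla F|^2d\xi .$$
Suppose injective maps $\Psi_s:\mathcal A\to\mathcal K$, $0\le s\le1$, start at the identity, have speed at most $B$, and have Jacobian at least $1/B$. Cauchy–Schwarz and a change of variables give
$$\int_{\mathcal A}|F\circ\Psi_1-F|^2\le B^3\,\mathcal E(F). \tag{12}$$
This holds for smooth $F$, and by approximation for Sobolev functions.

For a component $\mathcal C$ of $\mathcal S_r$ and $\omega>0$, let $\mathcal C_\omega$ be the compact subset on which $|\xi|\le1/\omega$ and all nonzero singular values of all $P_l(X)$ are at least $\omega$. Define the tube
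$$\mathcal T_\omega(\mathcal C)=\{\xi:\operatorname{dist}(\xi,\mathcal C_\omega)\le\beta^{-1/2}/\omega\}.$$
Fix $\omega_0$ so small that each $\mathcal C_{\omega_0}$ has nonempty interior in $\mathcal C$. Let $F_{\mathcal C}$ be the average of $F$ on $\mathcal T_{\omega_0}(\mathcal C)$.

**Lemma 10.** *If $\beta^{-o(1)}\le\omega\le\omega_0$, then $\mathcal T_\omega(\mathcal C)\subseteq\mathcal K$, its volume is $\beta^{-\lambda_r+o(1)}$, and*
$$\int_{\mathcal T_\omega(\mathcal C)}(F-F_{\mathcal C})^2\le\beta^{o(1)}\mathcal E(F).$$

*Proof.* By compactness, $\mathcal C_\omega$ lies in one component of $\mathcal C_{\omega'}$ for some $\omega'>0$. There is also a radius $\omega''>0$ such that $\mathcal C$ is a graph of small slope in every ball of radius $10\omega''$ centered on $\mathcal C_{\omega'}$. Both conditions are semialgebraic in the parameters, the first by Hardt's triviality theorem. A positive semialgebraic function is bounded below by a power near zero [19]. We may therefore take $\omega',\omega''\ge c\,\omega^C=\beta^{-o(1)}$.

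Cover that component of $\mathcal C_{\omega'}$ by $\beta^{o(1)}$ balls of radius $\omega''$. Over the graph in each tripled ball, take a slab of thickness $C\beta^{-1/2}/\omega$. Each slab is uniformly bi-Lipschitz to a convex cylinder of volume $\beta^{-\lambda_r+o(1)}$. It lies in $\mathcal K$, because $K_0$ is a sum of squares of polynomials vanishing on $\mathcal C$.

The slabs cover the tube, and slabs of intersecting balls overlap in a fixed fraction of their volume. Chaining their Poincaré inequalities proves the bound with some constant in place of $F_{\mathcal C}$. Since $\mathcal T_{\omega_0}$ occupies a $\beta^{-o(1)}$ fraction of the tube, that constant may be replaced by $F_{\mathcal C}$. ∎

### E.4 Transport between strata

Put $n_l=\min(m_0,\dots,m_l)$ and fix an orthogonal matrix $Q_0$. For $W$ in an open set of full measure, the first $n_l$ columns of $P_lQ_0$ are independent for every $l$. Orthonormalize them by Gram–Schmidt, and complete the result to an orthogonal matrix $Q_l$. Then $R_l=Q_l^\top W_lQ_{l-1}$ is upper triangular in its first $n_{l-1}$ columns, and its first $n_l$ diagonal entries are positive.

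Call entry $(i,j)$ of $R_l$ an *exit* for $r$ if $j\le r_{l-1}$ and $i>r_l$. Let $\Phi^r_\tau$ multiply all exits for $r$ by $\tau$, keeping the frames $Q_l$ and all variables other than $W$ fixed. We use three properties.

- For $\tau>0$ the Gram–Schmidt vectors are unchanged. Hence these maps are commuting diffeomorphisms.
- The Jacobian of $\Phi_\tau^r$ is $\tau^{c(r)}$. Indeed, the new $W_l$ depends only on $W_1,\dots,W_l$. Given the earlier layers, the map fixes the first $r_l$ columns of $W_lQ_{l-1}$. In the next $r_{l-1}-r_l$ columns, it scales the components orthogonal to their span.
- Each entry of $R_L\cdots R_1$ is a sum of products along paths of indices. Since $r_0=m_0$ and $r_L=0$, every path contains an exit for every rank sequence.

**Lemma 11.** *Let $\mathcal A$ be a set on which $|\xi|=o(1)$ and $K_0\le C/\beta$. Along a subsequence, there are an admissible $r$, a component $\mathcal C$ of $\mathcal S_r$, and a set $\mathcal A'\subseteq\mathcal A$ such that*
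$$\beta^{-o(1)}\operatorname{Vol}\mathcal A\le\operatorname{Vol}\mathcal A'\le\beta^{-\lambda_r+o(1)},\qquad\int_{\mathcal A'}(F-F_{\mathcal C})^2\le\beta^{o(1)}\mathcal E(F).$$

*Proof.* Let $\sigma_{l,i}$, $i\le n_l$, be the diagonal entries of $\tilde P_l=R_l\cdots R_1$. Set $\sigma_{l,i}=0$ for $i>n_l$.

Choose $Q_0$ uniformly at random, and condition on its first $i-1$ columns. This determines the operator represented by the block of $\tilde P_l$ with both indices at least $i$. The number $\sigma_{l,i}$ is the length of the image of a uniform unit vector under that operator. So with probability at least $1/2$, every such block has norm at most $C\sigma_{l,i}$, where $C$ depends only on the architecture. By Fubini, one $Q_0$ has this property on half of $\mathcal A$.

On that half, $\sigma_{l,i}\le C\sigma_{k,j}$ whenever $k\le l$ and $j\le i\le n_l$. The leading block of $\tilde P_{l-1}$ is $\operatorname{diag}(\sigma_{l-1,j})$ times a bounded unit triangular matrix. Solving $\tilde P_l=R_l\tilde P_{l-1}$ gives
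$$|R_l(i,j)|\le C\sigma_{l,i}/\sigma_{l-1,j}\qquad(j\le n_{l-1}).$$

Take an integer $x_0=b/2-O(1)$ with $\|P_L\|\le e^{-x_0}$ on $\mathcal A$. Define $\nu_{l,i}=x_0$ for $i>n_l$, and otherwise
$$\nu_{l,i}=\min\Big\{x_0,\ \Big\lceil\max_{k\le l,\,j\le i}\log(1/\sigma_{k,j})\Big\rceil\Big\}.$$
This array is nondecreasing in both indices, with $\nu_{0,i}=0$ and $\nu_{L,i}=x_0$. It equals $\min\{x_0,\log(1/\sigma_{l,i})\}+O(1)$. It takes only $b^{O(1)}$ values, so we restrict to a subset $\mathcal A'$ on which it is constant. Since $R_l$ is bounded,
$$|R_l(i,j)|\le C\exp\big(-(\nu_{l,i}-\nu_{l-1,j})_+\big). \tag{13}$$
For $x=1,\dots,x_0$, the numbers $r_l^x=\#\{i:\nu_{l,i}<x\}$ form a rank sequence. The quantity $(\nu_{l,i}-\nu_{l-1,j})_+$ counts the levels $x$ at which the entry is an exit for $r^x$.

Keep only the levels whose rank sequence occurs at least $\sqrt b$ times. There are $x_1=b/2-O(\sqrt b)$ of them. Let $r$ minimize $c$ among their sequences, and define
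$$\Psi_s=\Phi^r_{\exp(-sx_1)}\prod_{x\text{ kept}}\Phi^{r^x}_{\exp(s)},\qquad0\le s\le1-b^{-1/4}.$$
Its Jacobian in $W$ is at least $1$, by the choice of $r$. If an entry is an exit at $k$ kept levels, then by (13) its size at time $s$ is at most
$$C\exp\big(-(1-s)k-sx_1\mathbf 1\{\text{exit for }r\}\big).$$
Every entry that moves has $k\ge\sqrt b$. So the displacement is $o(1)$ and the speed is $O(b)$. Summing over paths gives $\|P_L\|\le Ce^{-x_1}$ throughout, so the flow stays in $\mathcal K$.

At the final time, the exits for $r$ are at most $\beta^{-1/2+o(1)}$. For $i\le r_l$ we had $\sigma_{l,i}\asymp e^{-\nu_{l,i}}$, and this number has been multiplied by $e^{\nu_{l,i}-o(b)}$. Setting $y$ and the exits for $r$ to zero therefore gives a point of $\mathcal S_r$ whose nonzero singular values are at least $\beta^{-o(1)}$.

Thus the endpoint lies in a tube $\mathcal T_\omega(\mathcal C)$ with $\omega=\beta^{-o(1)}$. There are finitely many components, so we may shrink $\mathcal A'$ by a constant factor and pass to a subsequence to fix $r$ and $\mathcal C$. The conclusions follow from the Jacobian bound, (12), and Lemmas 9 and 10. ∎

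**Lemma 12.** *Let $r,r'$ be admissible neighbors with $c(r')<c(r)$. For each component $\mathcal C$ of $\mathcal S_r$, there is a component $\mathcal C'$ of $\mathcal S_{r'}$ such that, for all $F$,*
$$(F_{\mathcal C}-F_{\mathcal C'})^2\le\beta^{\lambda_r+o(1)}\mathcal E(F).$$

*Proof.* By Lemma 9 and sign symmetry, it suffices to treat one component of $\mathcal S_r$.

Lemma 8 gives nested families of the two types. Let $E$ be the larger one. Going forward, enlarge it to subspaces $\bar E_l$ of dimensions $n_l$ with $M_l\bar E_{l-1}\subseteq\bar E_l$. This is possible because
$$\dim(M_l\bar E_{l-1}+E_l)\le\min\{m_l,\ n_{l-1}-\dim E_{l-1}+\dim E_l\}\le n_l .$$

Going backward, choose complete flags $(Y_{l,j})_j$ of $\bar E_l$ that contain both families and satisfy $M_lY_{l-1,j}\subseteq Y_{l,j}$. Here $Y_{l,j}=\bar E_l$ for $j\ge n_l$. To do so, choose $Y_{l-1,j}$ for decreasing $j$ inside $Y_{l-1,j+1}\cap M_l^{-1}Y_{l,j}$. This space has dimension at least $j$. It contains the subspace of either family whenever that subspace has dimension at most $j$, because rank sequences are nonincreasing.

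In orthonormal frames adapted to these flags, $M$ has the triangular form above, and its exits for both $r$ and $r'$ vanish. Choose the signs of the frame vectors to make the diagonals nonnegative, and perturb the diagonals slightly to make them positive. Let $\mathcal O$ be a small closed ball around the resulting point. Then $\Phi_\sigma^r\Phi_\tau^{r'}(\mathcal O)$ stays in our coordinate neighborhood for all $\sigma,\tau\in[0,1]$. The connected sets $\Phi_0^r(\mathcal O)$ and $\Phi_0^{r'}(\mathcal O)$ determine components $\mathcal C$ and $\mathcal C'$.

Start from $W\in\Phi^r_{\beta^{-1/2}}(\mathcal O)$, with $|y|\le\beta^{-1/2}$ and the other variables in a small fixed ball. This set has volume of order $\beta^{-\lambda_r}$ and lies in a tube around $\mathcal C$. Apply
$$\Psi_s=\Phi^{r'}_{\beta^{-s/2}}\Phi^r_{\beta^{s/2}},\qquad0\le s\le1 .$$
The Jacobian in $W$ is at least $1$ and the speed is $O(b)$. Every path has an exit for both sequences, so $K_0\le C/\beta$ throughout. The flow ends in a tube around $\mathcal C'$. Now (12) and Lemma 10 give the result. ∎

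### E.5 Completing the proof

Let $\lambda_*$ be the minimum of $\lambda_r$ over admissible $r$. Applying Lemma 11 to the set in (3) gives $\lambda\ge\lambda_*$.

Write $\rho_T=g^2e^{-U}$. By Lemma 1, $\mathcal I(\rho_T)\le\beta^{-\varepsilon+o(1)}$. By Proposition 2 and Theorem 3, it suffices to show $\alpha\le\lambda+o_P(1)$. Suppose this fails.

Both $S$ and $D$ are tight. Divide the range of $g^2$ into $O(b)$ dyadic classes. Along a subsequence, we find a constant $\alpha_0>\lambda$ and a set $\mathcal A\subseteq\{S+D\le C\}$ with
$$g^2=\beta^{\alpha_0+o(1)}\text{ on }\mathcal A,\qquad\operatorname{Vol}\mathcal A=\beta^{-\alpha_0+o(1)}.$$

Let $F=g\circ\Theta_{\beta^{-\eta}}$. By (10), $U$ is bounded on $\Theta_{\beta^{-\eta}}(\mathcal K)$, and on $\Theta_\tau(\mathcal A)$ for all $\tau\le1$. For $\beta^{-\eta}\le\tau\le1$, the Jacobian of $\Theta_\tau$ is at least $\beta^{-C\eta}$. A change of variables and the argument for (12) therefore give, for small $\eta$,
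$$\int_{\mathcal K}F^2\le\beta^{C\eta},\qquad\mathcal E(F)\le\beta^{-\varepsilon/2},\qquad\int_{\mathcal A}(F-g)^2\le\beta^{-\varepsilon/2}. \tag{14}$$

Apply Lemma 11 to $\mathcal A$. It gives $\lambda_r\le\alpha_0$ and $\int_{\mathcal A'}(g-F_{\mathcal C})^2\le\beta^{-\varepsilon/2+o(1)}$, whereas $\int_{\mathcal A'}g^2=\beta^{o(1)}$. Hence $F_{\mathcal C}^2\ge\beta^{\alpha_0-o(1)}$.

By Lemma 8, a bounded number of moves to neighbors, each lowering $c$, leads from $r$ to a minimizer of $c$. By Lemma 12, each move changes the tube average by at most $\beta^{\alpha_0/2-\varepsilon/4+o(1)}$. We thus reach a component $\mathcal C_*$ of codimension $2\lambda_*$ with $F_{\mathcal C_*}^2\ge\beta^{\alpha_0-o(1)}$. Jensen's inequality on its tube gives
$$\int_{\mathcal K}F^2\ge\beta^{\alpha_0-\lambda_*-o(1)}.$$
Since $\alpha_0>\lambda\ge\lambda_*$, this contradicts (14) for small $\eta$. ∎

## F The Proof of Theorem 6

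First evaluate the drift and the gradient noise at the projection of the state onto $\Omega$. The drift is then bounded and Lipschitz, and the noise is bounded, all with a constant $B=\beta^{1+o(1)}$.

Let $\zeta,\zeta'$ be independent gradient errors at the same state. The $\chi^2$ divergence of one SGLD step from one exact-gradient step is
$$\mathbb E\exp\big(h\langle\zeta,\zeta'\rangle/2\big)-1\le h^2B^4,$$
because the linear term vanishes and $hB^2\le1$. By the chain rule, the KL divergence between the two chains is at most $Nh^2B^4\to0$. This is the only step that needs the exponent $4$.

The first exact-gradient iterate has law $\mathcal N(w^*+O(hB),2hI)$. It lies within $1/\beta$ of $w^*$ with probability tending to one, and conditioned on this event it is a standard start. From that start, Girsanov's theorem bounds the KL divergence between the interpolated Euler chain and the diffusion by
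$$CNhB^2(h+h^2B^2)\to0 .$$
By Pinsker's inequality, we can couple the iterates $w_1,\dots,w_N$ to equal the diffusion at times $0,h,\dots,(N-1)h$, with probability tending to one.

We now remove the projection. Let $\psi\ge0$ be smooth, zero near $w^*$, and equal to one outside $\Omega$. By Itô's formula, the original diffusion leaves $\Omega$ before time $T$ with probability at most $T\beta^{O(1)}\int|\mathcal L\psi|\,d\pi$. This tends to zero, because $T\le\beta^{O(1)}$ and $D/b\to\infty$ on the support of $\nabla\psi$. With probability tending to one, the projection is therefore never used by either process.

Finally, with probability tending to one, the diffusion moves by $O(\sqrt{hb})$ during each of the $N$ time intervals. The Riemann sum of $H$ then differs from its time average by $O(B\sqrt{hb})=o(1)$. ∎
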